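# Verifying Equilibrium in Auctions without Finding Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based methods verify an auction equilibrium by estimating utilities and searching for the best deviation. Their guarantees require on the order of $\varepsilon^{-2}$ samples. We ask whether a verifier has to perform either task. For winner-pays-bid auctions with independent one-dimensional values, densities bounded above and below, and bi-Lipschitz strategies, it does not. Distinguishing an exact equilibrium from a profile with *ex ante* utility loss above $\varepsilon$ takes $\Theta(\varepsilon^{-5/4})$ samples, whereas finding a deviation that gains $\Omega(\varepsilon)$ can require $\Omega(\varepsilon^{-3/2})$. We also determine the cost of accepting approximate equilibria. If every $\varepsilon_0$-equilibrium must be accepted, where $\varepsilon_0\le c\varepsilon$, the sample complexity is $\tilde\Theta(\varepsilon^{-5/4}+\varepsilon_0\varepsilon^{-5/2})$. Our test for an agent assumes nothing about the distribution of competing bids. The lower bounds hold for two symmetric agents who bid half their values.

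## 1 Introduction

Equilibria of auctions in which winners pay their bids are rarely available in closed form. Candidate strategies are guessed, computed, or observed, and must then be checked against a prior that is known only through samples.

Pieroth and Sandholm [19] developed a general method for this check. They replace expected utilities by sample averages, search a grid for the most profitable deviation, and add an error term. For bounded densities and bi-Lipschitz strategies under independent priors, the error from $N$ samples is $\tilde O(N^{-1/2})$. This rate looks final, because estimating even one expected utility incurs an error of order $N^{-1/2}$.

However, a verifier reports neither a utility nor a deviation. It must reject profiles that are far from equilibrium and accept sufficiently good ones. We ask how many samples this takes, and how the answer depends on the meaning of "sufficiently good."

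### 1.1 Contributions

Suppose a verifier must accept every *ex ante* $\varepsilon_0$-equilibrium and reject every profile that is not an *ex ante* $\varepsilon$-equilibrium. Let $\varepsilon_0\le c\varepsilon$. For a constant number of agents and constant confidence, we show that the optimal number of samples $N^*$ satisfies
$$
\varepsilon^{-5/4}+\frac{\varepsilon_0\,\varepsilon^{-5/2}}{\log^5(1/\varepsilon)}\ \lesssim\ N^*\ \lesssim\ \varepsilon^{-5/4}+\varepsilon_0\,\varepsilon^{-5/2}\log(1/\varepsilon)
$$
(Theorems 5.5 and 6.1). With $n$ agents, the upper bound grows by a factor $\log n$. This has three consequences.

- Exact equilibria are verified with $\Theta(\varepsilon^{-5/4})$ samples, with no logarithmic gap. To our knowledge, the best previous guarantee was $O(\varepsilon^{-2})$.
- Up to logarithms, tolerance is free until $\varepsilon_0=\varepsilon^{5/4}$. The cost then grows linearly in $\varepsilon_0$ and reaches $\varepsilon^{-3/2}$.
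- A verifier can establish that a profitable deviation exists with polynomially fewer samples than any method needs to find one (Theorem 6.2).

The test also yields a high-probability upper bound on the true utility loss $\ell$, of size $O(\ell)+\tilde O((\ell/N)^{2/5}+N^{-4/5})$.

**Key challenges.** The first challenge is that the utility loss does not behave like a norm. A narrow peak in the distribution function of the competing bid attracts many types, while an equally narrow dip harms few. We therefore test the agent's first-order condition at many scales, after subtracting a preliminary fit that removes large but harmless violations.

The second challenge is that the competing bids are arbitrary, so the *ex interim* utility need not be curved anywhere. We use the first-order condition itself to bound both the curvature and the sampling variance in terms of the winning probability. This probability is monotone, so logarithmically many regions of the bid space suffice.

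## 2 Related research

**Verification from samples.** Balcan, Sandholm, and Vitercik [4] estimate the gain from misreporting against truthful opponents. Pieroth and Sandholm [19] extend this to strategic bidding and interdependent priors. Fu and Lin [8] learn first-price utilities for all monotone profiles, and note that $O(\varepsilon^{-2})$ samples suffice for a fixed one. These results give *ex interim* guarantees, and the first two allow multidimensional types. We obtain optimal rates in a narrower model. Testing has also been studied for mixed strategies in finite games [3] and for the truthfulness of black-box allocation rules [17].

**Learning to bid.** Local concentration gives rates corresponding to about $\varepsilon^{-3/2}$ samples for pricing [11] and first-price bidding [2], under shape restrictions on the unknown distribution. Kumar, Schneider, and Sivan [15] showed that *ex ante* first-price utility is concave in the agent's bid distribution. Our Lemma 4.2 is their formulation, written for continuous bids and uniform values. Gaps between assessing and learning a policy have been studied in other decision problems [5, 14].

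**Econometric tests.** The first-order condition underlies the approach of Guerre, Perrigne, and Vuong [9]. Hsu et al. [10] test whether observed bids are consistent with equilibrium under some unobserved values. They prove asymptotic size control and consistency against fixed alternatives. In our problem the strategy is given, and power is measured uniformly in lost utility.

**Distribution testing.** We use several established ideas: quadratic statistics and random-sign lower bounds [12, 18], fitting a hypothesis before testing it [1], and moment matching [16]. Canonne et al. [7] and Kania et al. [13] determine the price of tolerance for norm distances, and find the same qualitative regimes as we do. Their theorems do not cover the utility loss.

## 3 Preliminaries

### 3.1 The model

There are $n$ agents with independent private values $\theta_i\in[0,1]$ and bids $b_i\in[0,1]$. The mechanism is *winner-pays-bid*: the other bids determine a critical bid $Y_i\in[0,1]$, and agent $i$ receives utility $\theta_i-b_i$ if $b_i>Y_i$ and zero if $b_i<Y_i$. The tie-breaking rule is arbitrary. Examples are the first-price single-item auction, the discriminatory auction with unit demand, and the first-price combinatorial auction in which each agent bids on one given bundle.

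For a strategy profile $(\beta_1,\dots,\beta_n)$, the *ex ante* utility loss $\tilde\ell_i$ is the supremum of the expected gains that agent $i$ can obtain by changing its strategy. Put $\ell=\max_i\tilde\ell_i$.

**Assumption 3.1.** Each $\theta_i$ has a density with values in $[1/\kappa,\kappa]$. Each $\beta_i:[0,1]\to[0,1]$ is increasing, and both $\beta_i$ and its inverse are $L$-Lipschitz.

**Definition 3.2.** An $(\varepsilon_0,\varepsilon)$-*verifier* with error $\delta$ is given the mechanism, the profile, $\kappa$, $L$, and independent samples from the prior. With probability at least $1-\delta$, it accepts if $\ell\le\varepsilon_0$ and rejects if $\ell>\varepsilon$.

We fix an agent and drop its index. Let $x(b)$ be its probability of winning with bid $b$, and define
$$
R=\int_0^1\Big[\sup_b\,(\theta-b)x(b)-(\theta-\beta(\theta))\,x(\beta(\theta))\Big]d\theta .
$$
The integrand is nonnegative, so $R/\kappa\le\tilde\ell\le\kappa R$. If $Y$ has a continuous distribution function $G$, then $x=G$ and we write $R(G)$.

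We also write $G(I)$ for the probability of an interval $I$, $\lambda(\phi)$ for $\int\phi\,d\lambda$, and $V_I(\phi)$ for the total variation of $\phi$ on $I$. In the proofs, constants hidden by $\lesssim$ and $\asymp$ depend only on $L$.

### 3.2 A concentration bound from learning theory

We use the relative deviation inequality of Vapnik and Chervonenkis, specialized to intervals.

**Theorem 3.3** (see [6, Section 5.1]). *There is an absolute constant $C_0$ with the following property. Let $\hat G$ be the empirical distribution of $N\ge2$ samples from $G$, and let $\eta=C_0\log N/N$. With probability at least $0.99$,*
$$
|G(I)-\hat G(I)|\le\sqrt{\eta\,\hat G(I)}+\eta\qquad\text{for all intervals }I. \tag{1}
$$

## 4 Challenges for verification below the estimation rate

The following example explains the exponents and later supplies the lower bounds.

**Example 4.1.** Two agents in a first-price auction bid $\beta(\theta)=\theta/2$. Their values have distribution function $z+f(z)$ on $[0,1]$. Bids above $1/2$ are dominated. By bidding $z/2$ with $z\in[0,1]$, type $\theta$ gains
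$$
-\tfrac12(\theta-z)^2+(\theta-z/2)f(z)-\tfrac12\theta f(\theta). \tag{2}
$$
For $f=0$, the profile is an equilibrium.

Informally, a peak of height $\varepsilon$ in $f$ attracts the types within distance about $\sqrt\varepsilon$. Thus $K\approx\varepsilon^{-1/2}$ evenly spaced peaks cause a loss of order $\varepsilon$. The widest such peaks change the density by about $\sqrt\varepsilon$. Locating them takes $K/\varepsilon=\varepsilon^{-3/2}$ samples, but detecting their presence takes only $\sqrt K/\varepsilon=\varepsilon^{-5/4}$.

To treat general instances, we describe a deviation by the mass of types that it moves across each bid. Let $J=[\beta(0),\beta(1)]$. For $y\in[0,1]$, let $\xi(y)$ be the Lebesgue measure of $\{\theta:\beta(\theta)\le y\}$, and let $s(y)=\xi(y)-y$. Both functions are $L$-Lipschitz, $|s|\le1$, and $\xi$ has slope at least $1/L$ on $J$.

The *residual* of the first-order condition is the signed measure
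$$
de_G=s\,dG-G\,dy\qquad\text{on }[0,1].
$$
The set of *flows* is
$$
M=\{\xi-\zeta\ :\ \zeta:[0,1]\to[0,1]\text{ nondecreasing}\}.
$$
Every $\mu\in M$ satisfies $|\mu|\le1$, $V_{[0,1]}(\mu)\le2$, and
$$
\mu(y')-\mu(y)\le\xi(y')-\xi(y)\le L(y'-y)\qquad(y<y'). \tag{3}
$$

**Lemma 4.2** (cf. [15]). *For a continuous distribution function $G$ with $G(0)=0$,*
$$
R(G)=\sup_{\mu\in M}\Big\{e_G(\mu)-\tfrac12\int_0^1\mu^2\,dG\Big\}.
$$

*Proof.* The utility $(\theta-b)G(b)$ has increasing differences, so some best response is nondecreasing. Nondecreasing strategies correspond to the functions $\zeta$ by generalized inversion, up to countably many points. Since $(\theta-b)G(b)=\int_0^b[(\theta-y)\,dG-G\,dy]$, the strategy with inverse $\zeta$ has average utility
$$
\int_0^1\int_{\zeta(y)}^1(\theta-y)\,d\theta\,dG(y)-\int_0^1(1-\zeta)\,G\,dy .
$$
Put $\zeta=\xi-\mu$ and subtract the value at $\zeta=\xi$. ∎

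## 5 Verifying approximate equilibrium at the optimal rate

### 5.1 A multiscale test of the first-order condition

The test has parameters $0\le r\le\gamma$. It distinguishes $R(G)\le r$ from $R(G)>C_2\gamma$, for a constant $C_2=C_2(L)$.

Let $\rho=1/\lceil4L/\gamma^2\rceil$. Let $\mathcal P$ be the set of distributions on $[0,1+\rho]$ whose density is constant between consecutive multiples of $\rho$. For now we assume $G\in\mathcal P$; rounding will remove this assumption. The test uses three independent batches of
$$
N=\big\lceil C_1\big(\gamma^{-5/4}+r\gamma^{-5/2}\log(1/\gamma)\big)\big\rceil
$$
samples of $Y$. We choose $C_1\ge1$ sufficiently large in terms of $L$, and then take $\gamma$ sufficiently small. Let $\eta=C_0\log N/N$.

Write $\lfloor t\rfloor_2$ for the largest integer power of two not exceeding $t$. A *cell* of length $w$ is an interval $[kw,(k+1)w]$ with $k\in\mathbb Z$.

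**Step 1: Fit.** Among the distributions in $\mathcal P$ that satisfy (1) for the first batch, let $\tilde G$ minimize $R$. This is a convex problem over a compact subset of a simplex. Reject if it is infeasible or if $R(\tilde G)>r$. Put $\tilde e=e_{\tilde G}$.

**Step 2: Form blocks.** For each power of two $\omega\in[\gamma,1]$, define
$$
B=\{y\in J:\omega/2<\tilde G(y)\le\omega\},\qquad h=\lfloor\sqrt\gamma\,\omega^{-4/9}\rfloor_2,\qquad\gamma_\omega=\omega h^2,\qquad\tau=\gamma_\omega\,\omega h .
$$
The *core* $Q$ of the block $B$ is the union of the cells of length $h$ that lie in $B$ together with both neighbors. The block is *tested* if $Q\ne\emptyset$ and $\eta>\gamma_\omega h$.

**Step 3: Choose scales.** In a tested block, let $w_0=\lfloor\gamma_\omega^2/(\eta\omega)\rfloor_2$, which is less than $h$. The *scales* are the powers of two $w\in[w_0,h]$. Let $\mathcal H_w$ consist of the hat functions $\Lambda(y)=(1-|y-kw|/w)_+$ with $kw\in Q$. They are supported in $B$, and there are at most $1/w$ of them. Set
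$$
\tau_w=\tau\big[(w/h)^{1/4}+(w_0/w)^{1/4}\big].
$$

**Step 4: Compare.** Let $X,X'\in\mathbb R^{\mathcal H_w}$ be the averages, over the second and third batches, of the vector with entries
$$
\Lambda(Y)s(Y)-\int_Y^\infty\Lambda(y)\,dy-\tilde e(\Lambda).
$$
Accept if and only if $T_w:=\langle X,X'\rangle\le\tau_w$ for every tested block and scale.

### 5.2 Relating the statistics to the utility loss

In this subsection and in Appendices A and B, we condition on the first batch. We assume that (1) holds for $G$ and that Step 1 has not rejected. Define
$$
g=e_G-\tilde e,\qquad d\nu=d\tilde G+\tilde G\,dy\ \text{ on }[0,1],\qquad S_w=\sum_{\Lambda\in\mathcal H_w}g(\Lambda)^2 .
$$
Then $\mathbb EX_\Lambda=g(\Lambda)$ and $\mathbb ET_w=S_w$. The next four lemmas are proved in Appendix B.

The first shows that a deviation must pay a quadratic cost in order to exploit the error of the fit.

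**Lemma 5.1.** $R(G)\le8r+28\eta+\sup_{\mu\in M}\{g(\mu)-\nu(\mu^2)/16\}$.

The second combines an $\ell_1$ bound on the residual, which comes from the small loss, with a coordinatewise bound, which comes from the fit.

**Lemma 5.2.** *If $R(G)\le r$, then $S_w\le\tau_w/2$ for all tested blocks and scales.*

The third controls the sampling error.

**Lemma 5.3.** *With probability at least $0.99$, we have $|T_w-S_w|\le S_w/2+\tau_w/4$ for all tested blocks and scales.*

The last expands a flow in hat functions. By (3), a flow cannot concentrate its variation without paying quadratic cost.

**Lemma 5.4.** *If $S_w\le3\tau_w$ for all tested blocks and scales, then $g(\mu)-\nu(\mu^2)/16\lesssim\gamma$ for all $\mu\in M$.*

### 5.3 The sample complexity bound

**Theorem 5.5.** *Under Assumption 3.1, there are $c,C>0$, depending only on $\kappa$ and $L$, with the following property. For $\varepsilon,\delta\in(0,1/2]$ and $0\le\varepsilon_0\le c\varepsilon$, there is an $(\varepsilon_0,\varepsilon)$-verifier with error $\delta$ that uses at most*
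$$
C\big(\varepsilon^{-5/4}+\varepsilon_0\,\varepsilon^{-5/2}\log(1/\varepsilon)\big)\log(n/\delta)
$$
*samples.*

*Proof.* First let $G\in\mathcal P$. Except with probability $0.02$, inequality (1) holds and, if Step 1 does not reject, so does the conclusion of Lemma 5.3.

If $R(G)\le r$, then $G$ is feasible in Step 1, which therefore does not reject. Lemma 5.2 gives $T_w\le\frac32S_w+\frac14\tau_w\le\tau_w$, so the test accepts.

Conversely, if the test accepts, then $S_w\le2T_w+\tau_w/2\le3\tau_w$. Lemmas 5.1 and 5.4 give $R(G)\le C_2\gamma$.

For arbitrary $Y$, we apply the test to $Y'=\rho(\lceil Y/\rho\rceil+U)$, where $U$ is independent and uniform on $[0,1]$. Its law $G$ lies in $\mathcal P$, and $Y<Y'\le Y+2\rho$ almost surely. Hence $G(b)\le x(b)\le G(b+2\rho)$, so each type's best-response utility changes by at most $2\rho$. For a uniform type, the utility of $\beta$ changes by at most $\Pr(Y\le\beta(\theta)\le Y+2\rho)\le2L\rho$. Therefore $|R(G)-R|\le\gamma^2$.

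Take $\gamma=c'\varepsilon$ for a sufficiently small $c'\le1/((C_2+1)\kappa)$, and $r=\kappa\varepsilon_0+\gamma^2$. For small $c$ we have $r\le\gamma$. Now $\tilde\ell\le\varepsilon_0$ implies $R(G)\le r$, while $\tilde\ell>\varepsilon$ implies $R(G)>C_2\gamma$. For each agent, take the majority of $O(\log(n/\delta))$ independent repetitions, using the same samples for all agents. Accept if every agent passes. ∎

The test for one agent uses Assumption 3.1 only for that agent. It uses the lower bound on the density only to guarantee acceptance.

**Corollary 5.6.** *From $N$ samples one can compute $\bar\varepsilon$ such that, with probability at least $1-\delta$,*
$$
\ell\ \le\ \bar\varepsilon\ \le\ O(\ell)+\tilde O\big((\ell/N)^{2/5}+N^{-4/5}\big).
$$

*Proof.* Let $\lambda$ be a sufficiently large multiple of $\log^2(nN/\delta)$. For each power of two $\varepsilon\in[(\lambda/N)^{4/5},1/2]$, run the verifier with error $\delta/N$ and $\varepsilon_0=\min\{c\varepsilon,N\varepsilon^{5/2}/\lambda\}$. Return the smallest accepted $\varepsilon$, or the trivial bound $2$ if there is none. Both inequalities hold when all runs are correct. ∎

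**Remark 5.7.** Value-bid samples can replace knowledge of $\beta$. Choose any increasing $L$-bi-Lipschitz strategy that agrees with $N$ such samples. With high probability it is uniformly within $O(\log N/N)$ of $\beta$. As in the rounding argument, $R$ then changes by $O(\log N/N)$. Adding this amount to $r$ costs one more logarithmic factor in the sample size.

## 6 Lower bounds for the first-price auction

All bounds in this section use the auction and strategies of Example 4.1, and hold for sufficiently small $\varepsilon$. The full proofs are in Appendix C.

**Theorem 6.1.** *Let $0\le\varepsilon_0\le\varepsilon$. Every $(\varepsilon_0,\varepsilon)$-verifier with error $1/3$ needs*
$$
\Omega\big(\varepsilon^{-5/4}+\varepsilon_0\,\varepsilon^{-5/2}/\log^5(1/\varepsilon)\big)
$$
*samples, even if both values have the same density and this density lies in $[1/2,3/2]$.*

*Proof sketch.* Wide peaks and dips with random signs give the first term. For the second, we use perturbations so narrow that dips cause a loss of at most $\varepsilon_0$. Peaks of the same width still cause a loss above $\varepsilon$. Moment matching makes a random prior with many peaks indistinguishable from one with only dips. ∎

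The same instances show that three neighboring tasks are polynomially harder than verifying an exact equilibrium.

**Theorem 6.2.**

*(a) There is a random prior in the class of Theorem 6.1 such that $\ell>\varepsilon$ with probability $1-o(1)$, but every deviation computed from $o(\varepsilon^{-3/2})$ samples has expected gain at most $o(\varepsilon)$.*

*(b) In the same class, distinguishing an exact equilibrium from a profile with ex interim loss above $\varepsilon$ needs $\Omega(\varepsilon^{-3/2})$ samples.*

*(c) If agent 1's density is only bounded above, distinguishing $\tilde\ell_1=0$ from $\tilde\ell_1>\varepsilon$ needs $\Omega(\varepsilon^{-3/2}/\log^3(1/\varepsilon))$ samples.*

## 7 Conclusions and future research

In winner-pays-bid auctions, an equilibrium can be verified from fewer samples than are needed to estimate a utility or to find a deviation. The saving depends on the quality of the candidate. Reducing its loss from $c\varepsilon$ to $\varepsilon^{5/4}$ lowers the cost of an $\varepsilon$-certificate from about $\varepsilon^{-3/2}$ to about $\varepsilon^{-5/4}$ samples.

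Our bounds on the tolerance term differ by a polylogarithmic factor. We have not treated $\varepsilon_0$ close to $\varepsilon$, and we have not optimized constants. The main open question is whether a similar saving is possible for the multidimensional types and interdependent priors considered in [19].

## References

[1] J. Acharya, C. Daskalakis, G. Kamath. Optimal testing for properties of distributions. NeurIPS, 2015.

[2] J. Achddou, O. Cappé, A. Garivier. Fast rate learning in stochastic first price bidding. ACML, 2021.

[3] Y. Babichenko, S. Barman, R. Peretz. Empirical distribution of equilibrium play and its testing application. arXiv:1310.7654.

[4] M.-F. Balcan, T. Sandholm, E. Vitercik. Estimating approximate incentive compatibility. EC, 2019.

[5] H. Bastani, O. Bastani, S. Chen. A hierarchy of policy learning problems. arXiv:2607.03385.

[6] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

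[7] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. COLT, 2022.

[8] H. Fu, T. Lin. Learning utilities and equilibria in non-truthful auctions. NeurIPS, 2020.

[9] E. Guerre, I. Perrigne, Q. Vuong. Optimal nonparametric estimation of first-price auctions. *Econometrica*, 2000.

[10] Y.-C. Hsu, T. Li, C.-A. Liu, H. Takahashi. Testing for monotone equilibrium strategies in games of incomplete information. arXiv:2604.06643.

[11] Z. Huang, Y. Mansour, T. Roughgarden. Making the most of your samples. *SIAM Journal on Computing*, 2018.

[12] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] L. Kania, T. Manole, L. Wasserman, S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717.

[14] W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.

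[15] R. Kumar, J. Schneider, B. Sivan. Strategically-robust learning algorithms for bidding in first-price auctions. EC, 2024.

[16] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[17] J. Milionis, W. Pires. On testing the incentive compatibility of single-parameter allocation mechanisms. arXiv:2609.17406.

[18] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

[19] F. R. Pieroth, T. Sandholm. Verifying approximate equilibrium in auctions. arXiv:2408.11445.

## Appendix A. Auxiliary lemmas

We first record the sizes of the parameters. For small $\gamma$ we have $N\le\gamma^{-2}$ and $\eta\le\gamma^{6/5}$. Since $\omega\ge\gamma$, it follows that
$$
\gamma_\omega\asymp\gamma\omega^{1/9}\ge\gamma^{10/9},\qquad22\eta\le\gamma_\omega\le\omega,\qquad\gamma_\omega^2h\asymp\gamma^{5/2}\omega^{-2/9},\qquad r\eta\lesssim\gamma_\omega^2h/C_1. \tag{4}
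$$
In particular, $\sum_\omega\gamma_\omega\lesssim\gamma$. Every block has $\nu(B)\le2\omega$. In a tested block, put $\sigma_w=\sqrt{\eta\omega w}$. Then
$$
\gamma_\omega/\sqrt2\le\sigma_{w_0}\le\gamma_\omega,\qquad\eta\le\sigma_w\le\omega w\quad\text{for }w\ge w_0. \tag{5}
$$

For an atomless signed measure $\lambda$, an interval $I$, and any $y_0\in I$, integration by parts gives
$$
\Big|\int_I\phi\,d\lambda\Big|\le\big(|\phi(y_0)|+V_I(\phi)\big)\sup_{I'\subseteq I}|\lambda(I')|, \tag{6}
$$
where $I'$ ranges over intervals. For an interval $I\subseteq[0,1]$, define
$$
\operatorname{osc}(I)=\sup_{I'\subseteq I}|g(I')|,\qquad q(I)=\int_I|s|\,d\tilde G+|I|\,\tilde G(\sup I).
$$

**Lemma A.1.**

*(a) For $\phi\ge0$ of bounded variation on $[0,1]$,*
$$
\Big|\int\phi\,dG-\int\phi\,d\tilde G\Big|\le\tfrac12\int\phi\,d\tilde G+11\eta\big(\sup\phi+V_{[0,1]}(\phi)\big).
$$
*Moreover, $G\le2\omega$ on each block.*

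*(b) For every interval $I$, we have $\operatorname{osc}(I)\lesssim\eta+\sqrt{\eta\,q(I)}$ and $q(I)\le2\nu(I)$.*

*Proof.* Inequality (1) for $\tilde G$ gives $\hat G(I)\le2\tilde G(I)+3\eta$. Applying (1) to both distributions, we obtain
$$
|G(I)-\tilde G(I)|\le3\sqrt{\eta\,\tilde G(I)}+6\eta\le\tfrac12\tilde G(I)+11\eta. \tag{7}
$$

(a) Up to null sets, $\{\phi>t\}$ is a union of $k(t)$ intervals. The coarea formula gives $\int_0^\infty k(t)\,dt\le\sup\phi+V_{[0,1]}(\phi)$. Sum (7) over these intervals and integrate in $t$. The last claim follows from (4) and from (7) with $I=[0,y]$.

(b) By (6) and (7),
$$
|g(I)|\lesssim\big(\inf_I|s|+|I|\big)\Big(\sqrt{\eta\,\tilde G(I)}+\eta\Big)+|I|\Big(\sqrt{\eta\,\tilde G(\sup I)}+\eta\Big)\lesssim\eta+\sqrt{\eta\,q(I)} .
$$
Since $q$ is monotone under inclusion, the same bound holds for $\operatorname{osc}(I)$. Finally, $|s|\le1$ and $|I|\tilde G(\sup I)\le|I|\tilde G(\inf I)+\tilde G(I)\le\nu(I)$. ∎

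In a tested block, write $D_w(G')=\sum_{\Lambda\in\mathcal H_w}|e_{G'}(\Lambda)|$.

**Lemma A.2.** *Fix a tested block and a scale $w$.*

*(a) If $G'\in\{G,\tilde G\}$ and $R(G')\le r$, then $\sigma_wD_w(G')\lesssim C_1^{-1/2}\tau_w$.*

*(b) Every $\Lambda\in\mathcal H_w$ satisfies*
$$
\int\Lambda|s|\,d\tilde G\lesssim\omega w+|\tilde e(\Lambda)|,\qquad|g(\Lambda)|\lesssim\sigma_w+\sqrt{\eta\,|\tilde e(\Lambda)|}.
$$

*(c) The cells $I\subseteq Q$ of length $w$ satisfy $\operatorname{osc}(I)\lesssim\sigma_w+d_I$, for numbers $d_I\ge0$ with $\sum_Id_I^2\lesssim\tau$.*

*Proof.* (a) For $0<t\le w/(2L)$, let $\mu=t\sum_\Lambda\operatorname{sign}(e_{G'}(\Lambda))\,\Lambda$. This function is supported in $B\subseteq J$ and is $1/L$-Lipschitz. Hence $\xi-\mu$ is nondecreasing with values in $[0,1]$, and $\mu\in M$.

We have $|\mu|\le t$ and $G'(B)\le2\omega$, so Lemma 4.2 gives $r\ge tD_w-t^2\omega$. Optimizing over $t$ yields $D_w\lesssim r/w+\sqrt{r\omega}$. By (4) and (5),
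$$
\sigma_wD_w\lesssim\frac{r\eta\omega}{\sigma_w}+\omega\sqrt{r\eta w}\lesssim\frac{\tau}{C_1}\sqrt{\frac{w_0}{w}}+\frac{\tau}{\sqrt{C_1}}\sqrt{\frac wh}\le\frac{\tau_w}{\sqrt{C_1}} .
$$

(b) If $s$ has no zero on the support of $\Lambda$, then
$$
\int\Lambda|s|\,d\tilde G=\Big|\int\Lambda s\,d\tilde G\Big|\le|\tilde e(\Lambda)|+\omega w .
$$
Otherwise $|s|\le2Lw$ on the support, and the integral is at most $2Lw\omega$. This proves the first bound.

For the second, the sets $I_t=\{\Lambda>t\}$ are intervals. They satisfy $g(\Lambda)=\int_0^1g(I_t)\,dt$ and $\int_0^1q(I_t)\,dt\le\int\Lambda|s|\,d\tilde G+\omega w$. Apply Lemma A.1(b), Jensen's inequality, and $\eta\le\sigma_w$.

(c) The hats $\Lambda,\Lambda'$ centered at the endpoints of $I$ sum to one on $I$. By (b), $q(I)\lesssim\omega w+|\tilde e(\Lambda)|+|\tilde e(\Lambda')|$. Apply Lemma A.1(b) and take $d_I^2=\eta(|\tilde e(\Lambda)|+|\tilde e(\Lambda')|)$. Part (a) gives $\sum_Id_I^2\le2\sigma_wD_w(\tilde G)\lesssim\tau$. ∎

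The next lemma handles the bids outside the cores.

**Lemma A.3.** *Suppose $\xi$ increases by $\Delta$ on an interval $I$. Then every $\mu\in M$ satisfies*
$$
g(\mu\mathbf 1_I)-\nu(\mu^2\mathbf 1_I)/32\lesssim\eta\log(1/\eta)+\Delta^2\nu(I).
$$

*Proof.* On $I$, write $\mu=\mu_1+\mu_2$ with $\mu_1=\xi-\xi(\inf I)$. Then $\mu_2$ is nonincreasing and $|\mu_2|\le1$. By (6) and Lemma A.1(b),
$$
|g(\mu_1\mathbf 1_I)|\le\Delta\operatorname{osc}(I)\lesssim\eta+\Delta^2\nu(I).
$$
Also, $\mu^2\ge\mu_2^2/2-\Delta^2$. It therefore remains to bound
$$
g(\mu_2\mathbf 1_I)-\tfrac1{64}\nu(\mu_2^2\mathbf 1_I)\le\sum_\pm\int_0^1\Big(|g(I_t^\pm)|-\tfrac t{32}\,\nu(I_t^\pm)\Big)dt,
$$
where $I_t^\pm=\{y\in I:\pm\mu_2(y)>t\}$. These sets are intervals, so $|g(I_t^\pm)|\lesssim\eta+\sqrt{\eta\,\nu(I_t^\pm)}$. Maximizing over $\nu(I_t^\pm)\in[0,2]$ bounds the integrand by a constant times $\eta+\min\{\eta/t,\sqrt\eta\}$. The integral of this function is $O(\eta\log(1/\eta))$. ∎

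## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 5.1

Fix $\mu\in M$. Lemma A.1(a) with $\phi=\mu^2$ gives
$$
e_G(\mu)-\tfrac12\int\mu^2\,dG\le\tilde e(\mu)+g(\mu)-\tfrac14\int\mu^2\,d\tilde G+28\eta. \tag{8}
$$

Let $\varphi(t)=(t-t^2/16)/8$. On $[-1,1]$, this function is increasing and $1$-Lipschitz, and $\varphi(0)=0$. By (3), $\xi-\varphi(\mu)$ is nondecreasing. It lies between $\xi$ and $\xi-\mu$, so $\varphi(\mu)\in M$. Since $4\varphi(t)^2\le t^2/8$, Lemma 4.2 for $\tilde G$ gives
$$
8\,\tilde e(\varphi(\mu))\le8r+\tfrac18\int\mu^2\,d\tilde G .
$$
Since $s\le1$, we also have $\tilde e(\mu^2)\le\int\mu^2\,d\tilde G-\int\mu^2\tilde G\,dy$. Writing $\mu=8\varphi(\mu)+\mu^2/16$, we obtain
$$
\tilde e(\mu)\le8r+\tfrac3{16}\int\mu^2\,d\tilde G-\tfrac1{16}\int\mu^2\tilde G\,dy .
$$
Substitute this into (8) and apply Lemma 4.2 to $G$. ∎

### B.2 Proof of Lemma 5.2

By Lemma A.2(b),
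$$
g(\Lambda)^2\lesssim\sigma_w|g(\Lambda)|+|g(\Lambda)|\sqrt{\eta\,|\tilde e(\Lambda)|}.
$$
Apply the AM-GM inequality to the last term and move $g(\Lambda)^2/2$ to the left side. This gives
$$
g(\Lambda)^2\lesssim\sigma_w|g(\Lambda)|+\eta\,|\tilde e(\Lambda)|\lesssim\sigma_w\big(|e_G(\Lambda)|+|\tilde e(\Lambda)|\big).
$$
Summing and applying Lemma A.2(a) to both distributions, we get $S_w\lesssim C_1^{-1/2}\tau_w$. For large $C_1$, this is at most $\tau_w/2$. ∎

### B.3 Proof of Lemma 5.3

Fix a tested block and a scale. Let $\Sigma$ be the covariance matrix of the vector in Step 4. Let $\Sigma_1$ and $\Sigma_2$ be the second-moment matrices of $(\Lambda(Y)s(Y))_\Lambda$ and $(\int_Y^\infty\Lambda)_\Lambda$. Then $0\preceq\Sigma\preceq2\Sigma_1+2\Sigma_2$.

The matrix $\Sigma_1$ is positive semidefinite and tridiagonal. By Lemmas A.1(a) and A.2(b) and by (5), its diagonal entries are at most
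$$
\int\Lambda|s|\,dG\lesssim\omega w+|\tilde e(\Lambda)|.
$$
Furthermore, $\operatorname{tr}\Sigma_2\le w^{-1}\cdot w^2\,G(\sup B)\le2\omega w$. Hence the Frobenius norm satisfies
$$
v_w:=\|\Sigma\|_F/N\lesssim\big(\omega\sqrt w+D_w(\tilde G)\big)/N .
$$

By independence of the two batches,
$$
\operatorname{Var}T_w=\frac2N(\mathbb EX)^\top\Sigma\,(\mathbb EX)+\frac{\|\Sigma\|_F^2}{N^2}\le2S_wv_w+v_w^2 .
$$
Chebyshev's inequality bounds the failure probability at this scale by $4v_w/\tau_w+16(v_w/\tau_w)^2$. It therefore suffices to make $\sum_{\omega,w}v_w/\tau_w$ smaller than a suitable absolute constant.

By (4),
$$
\frac{\omega\sqrt w}{N\tau_w}\le\frac{(w/h)^{1/4}}{N\gamma_\omega\sqrt h}\lesssim\frac{(w/h)^{1/4}\,\omega^{1/9}}{C_1}.
$$
These terms are geometric in both $w$ and $\omega$, and they sum to $O(1/C_1)$. By Lemma A.2(a), (4), and (5),
$$
\frac{D_w(\tilde G)}{N\tau_w}\lesssim\frac1{N\sigma_w}\lesssim\gamma^{5/4-10/9}.
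$$
Since $w_0\ge\eta$, there are $O(\log^2(1/\gamma))$ such terms. Their sum tends to zero with $\gamma$. ∎

### B.4 Proof of Lemma 5.4

Fix $\mu\in M$. We first show that every nonempty core satisfies
$$
g(\mu\mathbf 1_Q)-\nu(\mu^2\mathbf 1_B)/32\lesssim\gamma_\omega. \tag{9}
$$

**The variation of a flow.** Let $y_0<\dots<y_K$ be the multiples of $h$ in $Q$, and let $I_k=[y_{k-1},y_k]$. Define
$$
A^2=\sum_{k=0}^K\mu(y_k)^2+\sum_{k=1}^KV_{I_k}(\mu)^2 .
$$
By (3), $\mu\ge\mu(y_k)-Lh$ on the cell to the left of $y_k$, and $\mu\le\mu(y_k)+Lh$ on the cell to its right. Both cells lie in $B$. Use the left cell if $\mu(y_k)\ge0$ and the right cell otherwise. In either case,
$$
\mu(y_k)^2\le2L^2h^2+\frac2h\int_{y_k-h}^{y_k+h}\mu^2\,dy .
$$
Writing $\mu=\xi-\zeta$ also gives $V_{I_k}(\mu)\le2Lh+|\mu(y_{k-1})|+|\mu(y_k)|$. Since $K+1\le1/h$ and $d\nu\ge(\omega/2)\,dy$ on $B$,
$$
A^2\lesssim h+\frac1h\int_B\mu^2\,dy\lesssim\frac{\gamma_\omega+\nu(\mu^2\mathbf 1_B)}{\omega h}.
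$$
Thus $A^2\tau\lesssim\gamma_\omega\big(\gamma_\omega+\nu(\mu^2\mathbf 1_B)\big)$. By the AM-GM inequality, (9) follows once we prove
$$
|g(\mu\mathbf 1_Q)|\lesssim\gamma_\omega+A\sqrt\tau. \tag{10}
$$

**Untested blocks.** Here $\eta\le\gamma_\omega h\le\omega h$. Lemma A.1(b) gives
$$
\sum_k\operatorname{osc}(I_k)^2\lesssim\eta^2/h+\eta\omega\lesssim\tau .
$$
Apply (6) on each $I_k$ and use the Cauchy–Schwarz inequality to obtain (10).

**Tested blocks.** Let $P_w$ be the piecewise linear interpolant of $\mu$ on $Q$ at the multiples of $w$. On $Q$,
$$
\mu=P_h+\sum_{w_0\le w<h}(P_w-P_{2w})+(\mu-P_{w_0}).
$$
We integrate the three parts over $Q$ against $g$.

First, $P_h$ is a combination of hats from $\mathcal H_h$ with coefficients $\mu(y_k)$. The interior hats contribute at most $A\sqrt{S_h}\lesssim A\sqrt\tau$. By (6) and Lemma A.2(c), each of the two half-hats at the ends contributes $O(A(\sigma_h+\sqrt\tau))$. This is $O(A\sqrt\tau)$, because $\sigma_h^2=\eta\omega h\le\tau$.

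Second, $P_w-P_{2w}$ is a combination of hats from $\mathcal H_w$, one for each cell $I\subseteq Q$ of length $2w$. The coefficient of that hat is at most $V_I(\mu)$ in absolute value. These cells refine the $I_k$, so the squared coefficients sum to at most $A^2$. The total contribution is at most $A\sum_w\sqrt{3\tau_w}$. This is $O(A\sqrt\tau)$, since the sum is bounded by two geometric series.

Third, on a cell $I$ of length $w_0$, the function $\mu-P_{w_0}$ vanishes at the endpoints and has variation at most $2V_I(\mu)$. By (5), (6), and Lemma A.2(c), its total contribution is at most a constant times
$$
\sum_IV_I(\mu)(\sigma_{w_0}+d_I)\le2\sigma_{w_0}+A\Big(\sum_Id_I^2\Big)^{1/2}\lesssim\gamma_\omega+A\sqrt\tau .
$$
This proves (10), and hence (9).

**The remaining bids.** The complement of the cores in $[0,1]$ splits into the following intervals, to which we apply Lemma A.3.

- At most two intervals lie outside $J$. On them, $\Delta=0$.
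- One interval is the part of $J$ below all blocks. There $\tilde G\le\gamma$, so $\Delta^2\nu(I)\le2\gamma$.
- Each block contains at most two intervals, each of length at most $4h$. On them, $\Delta^2\nu(I)\lesssim h^2\omega=\gamma_\omega$.

These intervals are pairwise disjoint, and so are the blocks. Adding their bounds to (9) therefore subtracts at most $\nu(\mu^2)/16$ in total. We conclude that
$$
g(\mu)-\nu(\mu^2)/16\lesssim\gamma+\sum_\omega\gamma_\omega+\eta\log(1/\eta)\log(1/\gamma)\lesssim\gamma .\qquad∎
$$

## Appendix C. Proofs for Section 6

### C.1 The instances

Let $K$ be the largest integer for which $h=1/(2K)$ satisfies $a:=h^2\ge250\varepsilon$. Then $a\asymp\varepsilon$. Divide $[1/2,1]$ into $K$ intervals of length $h$, with centers $z_k$. For $w\le h/4$, $0<H\le w/2$, and $t\in[-1,1]^K$, put
$$
f_t=H\sum_kt_k\Lambda_k,\qquad\Lambda_k(z)=(1-|z-z_k|/w)_+ .
$$
Both values have distribution function $z+f_t(z)$, whose density lies in $[1/2,3/2]$. Thus $N$ samples consist of $2N$ independent values.

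**Lemma C.1.**

*(a) If all $t_k\le0$, then type $\theta$ can gain at most $|f_t(\theta)|/2$, and $\ell\le KHw$.*

*(b) If $Ht_k\ge a$, then every type in the $k$th interval outside the support of $\Lambda_k$ can gain at least $3a/40$. If this holds for at least $K/4$ indices, then $\ell>\varepsilon$.*

*Proof.* (a) If $z\le2\theta$, then (2) is at most $|f_t(\theta)|/2$. Bids with $z>2\theta$ are no better than bidding zero. Finally, $\int|f_t|\le KHw$ and the density is at most $3/2$.

(b) Take $z=z_k$ in (2). We have $f_t(\theta)=0$, $|\theta-z_k|\le h/2$, and $\theta-z_k/2\ge1/5$ for small $h$. The gain is at least $a/5-a/8=3a/40$. The types in question have total probability at least $(K/4)(h/2)=1/16$, so $\ell\ge3a/640>\varepsilon$. ∎

**Lemma C.2.** *Let $m=\lceil2\log(20K)\rceil$. There are distributions $\pi_0$ on $[-1,0]$ and $\pi_1$ on $[-1,1]$, with $\pi_1(\{m^{-2}\})\ge2/5$, that have the following property. If $N\le mw/(8e^2H^2)$, then the laws of the data under $t\sim\pi_0^{\otimes K}$ and $t\sim\pi_1^{\otimes K}$ have total variation distance at most $1/20$.*

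*Proof.* Put $u=m^{-2}$ and let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. Let $x_0,\dots,x_m\in[-1,0]$ be the extremal points of $\mathsf T_m(1+2x)$. Lagrange interpolation gives weights $\lambda_j$ such that $p(u)=\sum_j\lambda_jp(x_j)$ for every polynomial $p$ of degree at most $m$. The weights sum to one and alternate in sign, so
$$
\sum_j|\lambda_j|=\mathsf T_m(1+2u)\le\cosh(2m\sqrt u)<4 .
$$
Hence $Z=\sum_j(\lambda_j)_+<5/2$. The distributions
$$
\pi_0=Z^{-1}\sum_j(\lambda_j)_+\delta_{x_j},\qquad\pi_1=Z^{-1}\Big(\delta_u+\sum_j(\lambda_j)_-\delta_{x_j}\Big)
$$
have the same moments up to order $m$.

For each sampled value, reveal which support of a $\Lambda_k$, if any, contains it. The law of this information does not depend on $t$. The number $n_k$ of values in the $k$th support is binomial with parameters $2N$ and $2w$.

The only remaining information about $t_k$ consists of $n_k$ signs, which record the half of the support containing each value. Given $t_k$, these signs are independent with mean $t_kH/w$. Under either mixture, the sign vectors for different $k$ are conditionally independent.

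Expand the two mixture densities of the $k$th sign vector in the Walsh basis. The terms of degree at most $m$ agree, so the squared $L^2$ distance is at most $4\sum_{j>m}\binom{n_k}j(H/w)^{2j}$. Moreover, $\mathbb E\binom{n_k}j\le(4Nw)^j/j!$. The expected total variation distance for this $k$ is therefore at most
$$
\Big(\sum_{j>m}\frac{(4NH^2/w)^j}{j!}\Big)^{1/2}\le\Big(\sum_{j>m}(2e)^{-j}\Big)^{1/2}\le e^{-m/2}\le\frac1{20K}.
$$
Sum over $k$. ∎

### C.2 Proof of Theorem 6.1

We prove each of the two terms separately.

**The first term.** Take $w=h/4$, $H=a$, and independent uniform signs $t_k$. By Lemma C.1(b), $\ell>\varepsilon$ with probability $1-o(1)$. The uniform prior has $\ell=0$. With $t'$ an independent copy of $t$, the $\chi^2$-divergence between the two laws of the data satisfies
$$
1+\chi^2=\mathbb E_{t,t'}\Big(1+\frac{2a^2}w\sum_kt_kt_k'\Big)^{2N}\le\exp\Big(\frac K2\Big(\frac{4Na^2}w\Big)^2\Big)=\exp\big(O(N^2h^5)\big).
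$$
A verifier forces the total variation distance to be at least $1/3-o(1)$. Hence $N\gtrsim h^{-5/2}\asymp\varepsilon^{-5/4}$.

**The second term.** We may assume $\varepsilon_0\ge\varepsilon^{5/4}$, since otherwise the first term dominates. Take $H=m^2a$ and $w=\varepsilon_0/(KH)$. Then $w\le h/4$ and $H/w\lesssim m^4\varepsilon^{1/4}$, so the instances are valid for small $\varepsilon$.

By Lemma C.1, we always have $\ell\le\varepsilon_0$ under $\pi_0^{\otimes K}$. Under $\pi_1^{\otimes K}$, we have $\ell>\varepsilon$ with probability $1-o(1)$. Lemma C.2 now forces
$$
N\gtrsim\frac{mw}{H^2}=\frac{\varepsilon_0}{Km^5a^3}\asymp\frac{\varepsilon_0\,\varepsilon^{-5/2}}{\log^5(1/\varepsilon)} .\qquad∎
$$

### C.3 Proof of Theorem 6.2

(a) Use the random signs from the first part of Section C.2. We may assume that the computed deviation bids $z(\theta)/2$ with $z(\theta)\in[0,1]$. Its gain is the integral of (2) against $1+f_t'$. Since $|f_t|\le h^2$ and $|f_t'|\le4h\le1/2$, the gain is at most
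$$
\int_0^1\Big[-\tfrac14(\theta-z)^2+(\theta-z/2)f_t(z)-\tfrac12\theta f_t(\theta)\Big]d\theta+O(h^3).
$$
Conditioning on the data replaces $t$ in this expression by its posterior mean $\bar t$. The integrand is negative unless $|z-\theta|\le3h$, so the conditional expected gain is at most $O(ah\sum_k|\bar t_k|+h^3)$.

The quantity $\mathbb E|\bar t_k|$ equals the total variation distance between the laws of the data given $t_k=1$ and given $t_k=-1$. Conditioning on the other signs and using Pinsker's inequality bounds it by $O(\sqrt{Na^2/w})$. The expected gain is thus at most $O(\varepsilon\sqrt{N\varepsilon^{3/2}}+\varepsilon^{3/2})$.

(b) Take $w=h/4$, $H=a$, and $t=(1,0,\dots,0)$. By Lemma C.1(b), some type can gain more than $\varepsilon$. The $\chi^2$-divergence of one value from the uniform distribution is $2a^2/w=O(\varepsilon^{3/2})$. Hence $\Omega(\varepsilon^{-3/2})$ samples are needed to distinguish the two priors.

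(c) Take $w=h/4$ and $H=m^2a$. Give agent 2 the distribution function $z+f_t(z)$. Let agent 1's value be uniform on the complement of the supports of the $\Lambda_k$, so its density is at most $4/3$ and does not depend on $t$.

The bounds for individual types in Lemma C.1 still apply to agent 1. Thus $\tilde\ell_1=0$ under $\pi_0^{\otimes K}$, while $\tilde\ell_1>\varepsilon$ with probability $1-o(1)$ under $\pi_1^{\otimes K}$. Lemma C.2 gives $N\gtrsim mw/H^2\asymp\varepsilon^{-3/2}/\log^3(1/\varepsilon)$. ∎
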